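# Anytime Exploration for Multi-armed Bandits at the Price of a Known Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study anytime Explore-$m$, in which $m\le n/2$ of $n$ arms must be recommended after every pull. Our benchmark is an adaptive oracle that knows its budget, the performance criterion, and the means up to relabeling. We propose AT-HP (AnyTime Harmonic Promotion). For log-concave one-parameter exponential families, such as Bernoulli or common-variance Gaussian rewards, AT-HP after $\kappa T$ pulls is at least as good as the oracle after $T$ pulls. This holds for every $T$, instance and monotone criterion at once, with no error term.

When $m=n^{o(1)}$ we obtain $\kappa=(1+o(1))\ln n$. On Bernoulli arms this is optimal to first order, even among algorithms that are told their budget. For every $m=o(n)$, the same holds with $\ln(n/m)$ in place of $\ln n$ if a suitable vanishing fraction of the list is exempted. For general $m$ without exemptions, our factor is within $4+o(1)$ of optimal. In contrast, for $m=1$, LUCB with any nonincreasing failure rate needs $\kappa=\Omega(n)$.

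## 1. Introduction

There are $n$ stochastic arms with unknown means $\mu_1,\dots,\mu_n$, and we want a good set of $m\le n/2$ of them. Arm $i$ gives i.i.d. rewards with density $f(x)e^{\theta_ix-A(\theta_i)}$ on $\mathbb R$ or $\mathbb Z$, where $f$ is a nondegenerate log-concave probability density. Bernoulli, Poisson, exponential and common-variance Gaussian rewards are examples. The mean $\mu_i$ is increasing in $\theta_i$.

Jun & Nowak (2016) introduced **anytime Explore-$m$**, where an algorithm must output a set $J(t)$ of $m$ arms after every pull $t$. Their motivation was a caption contest with an unpredictable number of ratings. Their work raises three questions.

1. What does an unknown budget cost? Restarting a fixed-budget method with doubled budgets weakens its guarantee by a factor of 4.
2. Which criterion should an algorithm target? Their analysis concerns misidentification, while their experiments report the smallest selected mean and the sum of the selected means.
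3. Can one do better by running LUCB (Kalyanakrishnan et al., 2012) with a shrinking failure rate, as their algorithm AT-LUCB does?

We address all three with one benchmark. A utility $u$ on $m$-sets is *monotone* if replacing a selected arm by an unselected arm of larger mean never decreases it. Examples are $\min_{i\in J}\mu_i$, $\sum_{i\in J}\mu_i$, and the indicator that all selected means are within $\epsilon$ of the $m$-th largest mean or above it.

Let $\mathrm{OPT}_T(\mu,u)$ be the supremum of the expected utility over all randomized adaptive algorithms with at most $T$ pulls. These algorithms know $T$, $u$, $\mu$ and the reward family, but receive the arms in a uniformly random order.

For a *tolerance* $d\in\{0,\dots,m-1\}$, let $u^{(d)}(J):=\max\{u(J'):|J'|=m,\ |J'\setminus J|\le d\}$. The main case is $d=0$, where $u^{(0)}=u$. An algorithm has **slowdown** $\kappa$ with tolerance $d$ if

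$$\mathbb E_\mu\,u^{(d)}(J(t))\ \ge\ \mathrm{OPT}_T(\mu,u)\qquad\text{for all }\mu,\text{ all monotone }u,\ T\ge1\text{ and }t\ge\kappa T. \tag{1}$$

With $d=0$, such an algorithm inherits every label-independent guarantee on a monotone criterion from every fixed-budget algorithm, however that algorithm was tuned. General $[0,1]$ rewards with means in $(0,1)$ can be replaced by coin flips with the same means. Guarantees that depend only on the means therefore transfer in that model too.

| Algorithm | Slowdown |
|---|---|
| Uniform | at most $n$ |
| LUCB with nonincreasing failure rate, including AT-LUCB | at least $(n-2)/48$ |
| **AT-HP** | at most $\ln n+O(\sqrt{\ln n})$ |
| Any algorithm, even if told $t$ | at least $\ln(n-1)-16$ |

*Table 1. Slowdowns for Bernoulli arms with $m=1$, $d=0$ and $n\ge4$.*

Table 1 gives our answers for $m=1$. An unknown budget costs nothing to first order, and one sampling rule serves all monotone criteria. Shrinking the failure rate of LUCB leaves the slowdown linear in $n$.

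Earlier anytime guarantees concern particular criteria and lose constant or logarithmic factors. Katz-Samuels & Jamieson (2020) and Zhao et al. (2023) bound the instance-dependent time needed to return an $\epsilon$-good arm. Komiyama et al. (2025) attain the minimax normalized error exponent for $m=1$ up to a constant. Balagopalan et al. (2026) convert fixed-confidence algorithms into anytime ones, using doubling and a logarithmic overhead. With a known budget, Khair & Komiyama (2026) attain the Gaussian minimax exponent to first order in $n$.

The closest exact results are classical. Choosing the largest sums is optimal after equal sampling (Bahadur & Goodman, 1952; Eaton, 1967). For log-concave families, Gupta & Miescke (1984) extended this to stagewise elimination with prescribed subset sizes. We adapt their backward induction. Two further ingredients are needed here: an exchange argument for fully adaptive competitors, and a queueing inequality that fits every such competitor into one schedule that does not depend on the budget.

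## 2. AT-HP Algorithm

AT-HP builds on three known ideas. Its promotion rates are harmonic, as in Successive Rejects (Audibert et al., 2010). Arms wait on rungs and may be promoted later, as in asynchronous successive halving (Li et al., 2020). Its final round accepts and rejects arms, as in SAR (Bubeck et al., 2013).

Write $[a..b]:=\{a,\dots,b\}$ and $[n]:=[1..n]$.

**Key Quantities**

- $X_{i,j}$ is the $j$-th reward of arm $i$, and $S_{i,j}:=X_{i,1}+\dots+X_{i,j}$, with $S_{i,0}:=0$.
- $a:=1+\ln\frac nm$, $\quad b:=6+2\ln\frac m{d+1}$, $\quad\rho:=1+\sqrt{b/(a+b)}$.
- $T_0:=0$, $\ T_1:=1$, $\ T_{e+1}:=\lceil\rho T_e\rceil$ for $e\ge1$, and $L_e:=\lfloor T_e/m\rfloor$.
- The *capacity* of rung $j$ in epoch $e$ is $c_{j,e}:=\lceil(T_e-T_{e-1})/j\rceil+3m$ if $j\le L_e$, and $0$ otherwise.

To *read* $X_{i,j}$, the algorithm pulls arm $i$, stores the reward, and looks up the $j$-th stored reward of that arm. Every read costs one pull, even if the entry was read before. Ties are broken by index.

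**Algorithm 1** AT-HP

> **Input:** $n$ arms, $m\le n/2$, tolerance $d\in[0..m-1]$.
>
> Relabel the arms uniformly at random, put them on rung 0, and recommend any $m$ of them.
>
> **For** epochs $e=1,2,\dots$
>
> 1. *Sweep.* For $j=1,\dots,L_e$, take the $c_{j,e}$ arms on rung $j-1$ with the largest $S_{i,j-1}$, or all of them if there are fewer. Read their entries $X_{i,j}$ and move them to rung $j$.
> 2. *Final round.* Start with the arms on rung $L_e$ active and no arm accepted. For $j=L_e+1,L_e+2,\dots$:
>    - Let $w=\lfloor T_e/j\rfloor$ and sort the active arms by decreasing $S_{i,j-1}$.
>    - Accept from the top until $m-w$ arms are accepted in total. Keep the next $2w$ active and drop the rest.
>    - If $w\le d$, recommend the accepted arms and the first $w$ active arms, and end the epoch. Otherwise read $X_{i,j}$ for each active arm.

The final round does not change any rung. It is well defined because $w<m$ and, by induction on $j$, at least $2m$ arms have reached each rung $j\le L_e$. The number of reads in each epoch is deterministic.

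The obvious analysis would compare AT-HP with a known-budget elimination procedure that has the same total capacities. However, the two need not promote the same arms: good arms can reach a rung after most of its capacity has been spent. We instead compare AT-HP directly with the oracle. Time that the oracle spends on shallow rungs is unavailable to it on deep ones, and this pays for the late arrivals.

**Main results**

**Theorem 1.** *For log-concave exponential family rewards, $m\le n/2$ and $d\in[0..m-1]$, AT-HP satisfies (1) with*

$$\kappa=\big(\sqrt{a+b}+\sqrt b\big)^2 .$$

*In particular, for $d=0$ we have $\kappa=\big(\sqrt{\ln(nm)+7}+\sqrt{2\ln m+6}\big)^2$.*

*Proof.* Let $J_E$ be the set that epoch $E$ would output if its final round continued until $w=0$. Section 4 proves that

$$\mathbb E_\mu\,u(J_E)\ge\mathrm{OPT}_{T_E}(\mu,u)\qquad\text{for every }E. \tag{2}$$

The actual output of epoch $E$ shares at least $m-d$ arms with $J_E$. It remains to count pulls.

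Up to epoch $E$, the number of promotions to rung $j$ is at most $\min\{n,T_E/j\}+(3m+1)\,|\{e\le E:j\le L_e\}|$. The sweeps therefore use at most

$$\int_0^{T_E/m}\min\{n,T_E/x\}\,dx+(3m+1)\sum_{e\le E}L_e\ \le\ aT_E+4\sum_{e\le E}T_e$$

pulls. The final round of epoch $e$ uses at most

$$\sum_{T_e/m<j\le T_e/(d+1)}\frac{2T_e}{j}\ \le\ 2T_e\Big(1+\ln\frac m{d+1}\Big).$$

Hence epoch $E$ ends by time $aT_E+b\sum_{e\le E}T_e\le T_E\big(a+\frac{b\rho}{\rho-1}\big)$.

Given $T$, the first $E$ with $T_E\ge T$ has $T_E\le\rho T$. This epoch ends by time $T\rho\big(a+\frac{b\rho}{\rho-1}\big)=\kappa T$. At any $t\ge\kappa T$, the last completed epoch is deterministic and has index at least $E$. Applying (2) to that epoch gives (1). ∎

The next theorem, proved in Section 3, is the matching lower bound.

**Theorem 2.** *Let $m\le n/2$, and let $r$ be an integer with $2d<r\le m$. Any algorithm satisfying (1) on Bernoulli arms, even one that is told $t$ in advance, has*

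$$\kappa\ \ge\ \Big(1-\frac{2d}r\Big)\Big(\ln\frac{m(n-m)}{r^2}-16\Big).$$

Taking $r=m$ and comparing with Theorem 1 gives the following.

**Corollary 1.** *Suppose $n/m\to\infty$, $d/m\to0$ and $\ln\frac m{d+1}=o(\ln\frac nm)$. On Bernoulli arms, the optimal slowdown is $(1+o(1))\ln(n/m)$ whether or not the budget is known, and AT-HP attains it.*

The conditions hold for $d=0$ when $m=n^{o(1)}$. They also hold for every $m=o(n)$ with $d=\lfloor m/\ln(n/m)\rfloor$. If $m$ and $d$ are both proportional to $n$, Theorem 1 gives a constant slowdown.

For $d=0$ and $m=n^{\Omega(1)}$, Theorem 2 with $r=1$ matches Theorem 1 only within a factor of $4+o(1)$. We do not determine the leading constant in that regime. The lower-order terms in $\kappa$ are also substantial at moderate $n$, and we make no empirical claims.

## 3. Lower Bounds

### 3.1. Arbitrary Algorithms

We perturb one reference instance at many scales, in the manner of Carpentier & Locatelli (2016) and Khair & Komiyama (2026). Fix $0<\gamma\le1/(4n)$ and let $\epsilon_k:=\gamma^{2(n-k)}$. The reference means are

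$$\lambda_{m+1-i}=\tfrac12+\epsilon_{\lceil i/r\rceil}\quad(i\in[m]),\qquad\lambda_{m+i}=\tfrac12-\epsilon_{\lceil i/r\rceil}\quad(i\in[n-m]).$$

A *block of index $k$* is a set of $r$ arms with common mean $\frac12+\epsilon_k$, or with common mean $\frac12-\epsilon_k$. Define

$$q_k:=\frac1{k+3\sqrt k+8},\qquad g:=\frac{(1-\gamma)^2(1-4\gamma^2)}{(1+\gamma)^2}.$$

The following lemma shows that every block must receive a fixed share of the pulls.

**Lemma 1.** *Under the assumptions of Theorem 2, let $N(t)$ count the pulls of a block of index $k$ up to time $t$. If $x<g(1-2d/r)q_k/\kappa$, then $\mathbb P_\lambda(N(t)\ge xt)\to1$ as $t\to\infty$.*

*Proof.* Consider a block below $\frac12$. The other case follows by reflecting rewards and complementing sets. Let $\Delta:=\epsilon_k/\gamma$, and obtain $\mu$ from $\lambda$ by raising the block to $\frac12+\Delta$. Let $u(J)=1$ if $J$ omits fewer than $r-2d$ arms of mean at least $\frac12+\Delta$, and $u(J)=0$ otherwise. This utility is monotone.

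**Step 1: an oracle for $\mu$.** Call an arm *near* if its mean is within $\Delta$ of $\frac12$. Every other mean is at distance at least $\Delta/\gamma$ from $\frac12$. There are at least $(k+1)r$ near arms, and exactly $n-m-kr$ arms lie below them.

Put $h:=\lceil\sqrt k\rceil$ and $v:=\lfloor T/(r(k+2+2h))\rfloor$. The oracle uses fresh samples in each of three phases.

1. Pull every arm $\lfloor v/n\rfloor$ times. Classify it as low, near or high using the cutoffs $\frac12\pm\Delta/(2\gamma)$, and discard the low arms.
2. Take any $(k+1)r$ near arms and pull each $v$ times. Discard all of these except the empirically best $hr$.
3. Pull those $hr$ arms $2v$ times each. Discard all of these except the empirically best $r$.

The oracle outputs the undiscarded arms, or any $m$-set if the first phase gives the wrong counts. It uses at most $T$ pulls.

A misclassification requires a deviation of at least $\Delta/(4\gamma)$. By Hoeffding's inequality, this has probability $O(e^{-2nv\Delta^2})$. Here and below, implied constants do not depend on $T$.

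Assume the classification is correct. Raised arms exceed the other near arms by at least $\Delta':=(1-\gamma)\Delta$. If phase 2 discards $s\ge1$ raised arms, it keeps at least $hr-r+s\ge hs$ unraised arms. Apply Hoeffding's inequality to the difference of the two group averages, and take a union bound over the groups. This bounds the probability by $O(e^{-2sv\Delta'^2h/(h+1)})$.

Similarly, if phase 3 discards $s'\ge1$ raised arms, it keeps at least $s'$ unraised arms. This has conditional probability $O(e^{-2s'v\Delta'^2})$. Failure requires $s+s'\ge r-2d$. Since $(1+1/h)(k+2+2h)\le1/q_k$,

$$1-\mathrm{OPT}_T(\mu,u)=O\big(\exp(-2(1-2d/r)q_k\Delta'^2T)\big). \tag{3}$$

**Step 2: change of measure.** Let $T=\lfloor t/\kappa\rfloor$ and $\mathcal E:=\{|J(t)\setminus[m]|\le d\}$. Uniform sampling identifies $[m]$ under $\lambda$ with probability tending to one, so (1) gives $\mathbb P_\lambda(\mathcal E)\to1$. On $\mathcal E$ we have $u^{(d)}(J(t))=0$. Hence (1) bounds $\mathbb P_\mu(\mathcal E)$ by (3).

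The divergence per pull of the block is

$$D:=\mathrm{kl}\big(\tfrac12-\gamma\Delta,\ \tfrac12+\Delta\big)\le\frac{2(1+\gamma)^2\Delta^2}{1-4\Delta^2}\le\frac{2\Delta'^2}g ,$$

where we used $\Delta\le\gamma$. Under $\lambda$, the log-likelihood ratio is $N(t)D$ plus a martingale with bounded increments. That martingale is at most $t^{2/3}$ with probability tending to one. Therefore

$$\mathbb P_\lambda(N(t)<xt)\le e^{xtD+t^{2/3}}\,\mathbb P_\mu(\mathcal E)+o(1)\to0.\qquad∎$$

*Proof of Theorem 2.* The blocks are disjoint and receive at most $t$ pulls in total. Apply Lemma 1 to all of them, and then let $\gamma\to0$:

$$\kappa\ge\Big(1-\frac{2d}r\Big)\Big(\sum_{k\le m/r}q_k+\sum_{k\le(n-m)/r}q_k\Big).$$

Since $q_k\ge1/k-3k^{-3/2}$, we have $\sum_{k\le y}q_k\ge\ln y-8$ for $y\ge1$. ∎

### 3.2. Application: LUCB with a Shrinking Failure Rate

Let $m=1$, and let $\hat\mu_i$ and $N_i$ be the current empirical means and counts. A *monotone LUCB rule* pulls two arms per step: the empirical leader, and the challenger that maximizes $\hat\mu_i+\sqrt{\beta/N_i}$ among the other arms. The parameter $\beta$ may depend on the data in any way, provided it never decreases. The recommendation is arbitrary. AT-LUCB is such a rule. We continue to measure time in pulls.

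**Theorem 3.** *For Bernoulli arms with $m=1$, $d=0$ and $n\ge4$, every monotone LUCB rule satisfying (1) has $\kappa\ge(n-2)/48$.*

*Proof.* Use $\lambda$ with $r=1$, and put $x:=q_{n-1}/(2\kappa)$. Choose $\gamma$ so small that $g>1/2$ and $\gamma^4\le x/(5n)$.

By Lemma 1 and the strong law of large numbers, the following hold with probability tending to one as $t\to\infty$:

- every arm has at least $xs$ pulls at both times $s=\lfloor xt/2\rfloor$ and $s=t$;
- from time $\lfloor xt/2\rfloor$ on, every empirical mean is within $\epsilon_1/4$ of the truth, so arm 1 is the leader.

Consider the last pull of arm $n$ up to time $t$. Arm $n$ is then the challenger, and $N_n\ge xt-1$. Comparing its index with $\hat\mu_2$ gives $\sqrt{\beta/N_n}\ge\epsilon_{n-1}/2$. For large $t$, monotonicity now gives $\beta\ge\epsilon_{n-1}^2xt/5$ at all later steps.

Suppose arm 2 is pulled at a later step, up to time $nt$. Then $\sqrt{\beta/N_2}\ge\epsilon_{n-1}\sqrt{x/(5n)}\ge\epsilon_{n-2}$. Since arm 2 is the challenger, every $i\in[2..n-1]$ satisfies

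$$\sqrt{\beta/N_i}\le\sqrt{\beta/N_2}+\epsilon_{n-2}\le2\sqrt{\beta/N_2}.$$

So $N_i\ge N_2/4$ for these $n-2$ arms, and $N_2(nt)\le4nt/(n-2)+1$. Lemma 1 for arm 2, with $q_1=1/12$, then forces $g/(12\kappa)\le4/(n-2)$. Let $\gamma\to0$. ∎

**Remark.** Corollary 1 of Jun & Nowak (2016) asserts that AT-LUCB errs with probability $e^{-\Omega(\sqrt t)}$ after $t$ steps. This cannot hold as stated.

Take $m=1$ and $\epsilon=0$. Let arm 1 be Bernoulli$(3/4)$, and let arms 2 and 3 always pay $1/2$. With initial failure rate $\delta_1$, put $k=\lfloor2\ln(15t^4/(4\delta_1))\rfloor+1$, and suppose that the first $k$ rewards of arm 1 are zero. While only zeros have been seen from arm 1, the tie between arms 2 and 3 keeps the first stage from ending. After $k$ pulls, the upper bound of arm 1 stays below $1/2$ through step $t$, so it is not pulled again by then. For $t\ge3$, the error probability is therefore at least $4^{-k}=\Omega(t^{-12})$.

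## 4. Proof of Theorem 1

We prove (2). Fix $E$, and write $T=T_E$, $L=L_E$ and $w_j=\lfloor T/j\rfloor$. Fix a competitor $\mathcal B$ with at most $T$ pulls. By conditioning on its seed, we may assume that it is deterministic.

Under a reference law $\mathbb Q$, let all entries $X_{i,j}$ with $i\in[n]$ and $j\in[T]$ be i.i.d. with density $f$. Define

$$U(s,J):=\frac1{n!}\sum_\pi u(\pi(J))\exp\Big(\sum_i\big[\theta_{\pi(i)}s_i-TA(\theta_{\pi(i)})\big]\Big),$$

where $\pi$ ranges over permutations of $[n]$. If $J$ is a function of the table, its expected utility under random relabeling is $\mathbb E_{\mathbb Q}U(S_{\cdot,T},J)$.

We describe both algorithms using *labels* $0<1<\dots<E<\infty$. Informally, label $e\in[E]$ at level $j$ means that the arm's $j$-th reward is read in epoch $e$. Label $0$ means accepted, and $\infty$ means left out.

To *park* an arm at level $j$, give it the smallest label $e\in[E]$ that is at least its label at level $j-1$ and has been given to fewer than $c_{j,e}$ arms at level $j$. If there is none, give it $\infty$. This is the parking process of Konheim & Weiss (1966), with capacities.

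A *plan* is a sequence of labelings $\sigma_0,\dots,\sigma_{T+1}$ of the arms, with $\sigma_0\equiv1$, that obeys two rules.

- For $j\le L$, $\sigma_j$ results from parking all the arms in some order.
- For $j>L$, arms labeled $0$ or $\infty$ keep their labels. In total, $\sigma_j$ has $m-w_j$ labels $0$ and $2w_j$ labels $E$, and the rest are $\infty$.

The *output* of a plan is the $m$-set $\{i:\sigma_{T+1}(i)=0\}$.

**Lemma 2.** *Suppose arms with previous labels $\tau_i\ge1$ park and receive labels $\tau'_i$. Let $M(e)$ be the total capacity available at labels $1,\dots,e$. For any set $R$ of these arms and any $e\in[0..E]$,*

$$|\{i\in R:\tau'_i\le e\}|\le\min_{0\le e'\le e}\Big(|\{i\in R:\tau_i\le e'\}|+M(e)-M(e')\Big), \tag{4}$$

*with equality if the arms of $R$ park first.*

*Proof.* An arm with $\tau'_i\le e'$ has $\tau_i\le e'$, and at most $M(e)-M(e')$ arms receive a label in $(e',e]$. This proves the inequality.

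Suppose $R$ parks first. Let $e'\le e$ be the largest label that still has a vacancy once $R$ has parked, or $0$ if there is none. The labels in $(e',e]$ are filled by $R$, and every arm of $R$ with $\tau_i\le e'$ has $\tau'_i\le e'$. So this $e'$ gives equality. ∎

### Step 1: the competitor fits into a plan

We label the pulls of $\mathcal B$ as they occur. When $\mathcal B$ pulls arm $i$ for the $j$-th time, we park it at level $j$ if $j\le L$, and set $\sigma_j(i)=E$ otherwise.

A *state* $\omega$ is a history of $\mathcal B$ together with these labels. Let $N_i$ be its pull counts. A *completion* of $\omega$ is a plan that agrees with these labels and in which, at each level $j\le L$, the already labeled arms park first and in their original order.

The next lemma is the reason that not knowing the budget costs so little.

**Lemma 3.** *In every state:*

*(i) (No overflow) All assigned labels are finite, and each level $j\le L$ has at least $2m$ vacancies at label $E$.*

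*(ii) (Any output) Every $m$-set $J$ is the output of some completion.*

*Proof.* (i) Reduce each $c_{j,E}$ with $j\le L$ by $2m$. It suffices to show that all labels are finite under the reduced capacities, since the original capacities then produce the same labels.

Let $M_j(e)$ be the reduced capacity of level $j$ summed over labels up to $e$. Call $e$ *open* for $j$ if $T_e\ge jm$. An open label has reduced capacity at least $(T_e-T_{e-1})/j+m$, and the first open label $e_0$ has $T_{e_0-1}/j<m$. Thus, for open $e'\le e$,

$$M_j(e)\ge T_e/j,\qquad M_j(e)-M_j(e')\ge(T_e-T_{e'})/j. \tag{5}$$

Let $k_j:=|\{i:N_i\ge j\}|$ and $W_j:=k_1+\dots+k_j$. Then $jk_j\le W_j\le T$. Define the backlog $R_j(e):=|\{i:N_i\ge j,\ \sigma_j(i)>e\}|$. We claim that

$$j\,R_j(e)\le(W_j-T_e)^+\qquad\text{whenever }e\text{ is open for }j. \tag{6}$$

We use induction on $j$. By the equality case of Lemma 2,

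$$R_j(e)=\max_{0\le e'\le e}\big(x_{e'}-M_j(e)+M_j(e')\big),\qquad x_{e'}:=|\{i:N_i\ge j,\ \sigma_{j-1}(i)>e'\}|.$$

Terms with $x_{e'}=0$ are nonpositive. There are two other cases.

*Case (a): $e'$ is not open for $j$.* Then $M_j(e')=0$. By (5), the term is at most $k_j-T_e/j\le(W_j-T_e)/j$.

*Case (b): $e'$ is open for $j$ and $x_{e'}>0$.* Since $\sigma_0\equiv1$, we must have $j\ge2$. The label $e'$ is also open for $j-1$, so the induction hypothesis gives $(j-1)x_{e'}\le W_{j-1}-T_{e'}$. Adding $x_{e'}\le k_j$ gives $jx_{e'}\le W_j-T_{e'}$. By (5), the term is again at most $(W_j-T_e)/j$.

This proves (6). Taking $e=E$ gives $R_j(E)=0$ for all $j\le L$.

(ii) Call the arms of $J$ and the $m$ most pulled other arms *finalists*. At each level $j\le L$, let the unlabeled finalists park before the other unlabeled arms. By (i), all finalists keep finite labels through level $L$.

For $j>L$, give label $E$ to the $w_j$ most pulled arms in $J$ and to the $w_j$ most pulled arms outside $J$. Give $0$ to the rest of $J$ and $\infty$ to all remaining arms. Since $w_j<m$ and $w_j$ is nonincreasing, this is a plan. At most $w_j$ arms have $N_i\ge j$, so it agrees with the assigned labels. Its output is $J$ because $w_{T+1}=0$. ∎

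### Step 2: the best completion sorts

Fix a state $\omega$, and let $P_j:=\{i:N_i<j\}$ be the arms that are unlabeled at level $j$. Given an ordering of $P_j$ and a labeling $\tau$ of it, let $F_\tau(p,e)$ count the arms among the first $p$ whose label is at most $e$.

If $\tau$ gives the labels of $P_j$ at level $j-1$, define their level-$j$ labeling $\mathrm{Sort}(\tau)$ as follows.

- For $j\le L$, park the arms in the given order, using the remaining capacities.
- For $j>L$, let $z$ be the number of new zeros required, and let $y:=2w_j-|\{i:N_i\ge j\}|$. Among the arms with $\tau_i\in[E]$, give $0$ to the first $z$, $E$ to the next $y$, and $\infty$ to the rest. The other arms keep their labels.

This map has three properties.

- **(S1)** All successors of $\tau$ allowed by the plan rules have the same multiset of labels, and it depends only on the multiset of $\tau$.
- **(S2)** Every allowed successor $\tau'$ satisfies $F_{\tau'}\le F_{\mathrm{Sort}(\tau)}$.
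- **(S3)** If $\tau$ and $\tilde\tau$ have the same multiset and $F_\tau\le F_{\tilde\tau}$, then $F_{\mathrm{Sort}(\tau)}\le F_{\mathrm{Sort}(\tilde\tau)}$.

For $j\le L$, these follow from Lemma 2: take $R=P_j$ for (S1), and let $R$ be the first $p$ arms for (S2) and (S3).

For $j>L$, (S1) is part of the definition of a plan. Enough arms are available to define Sort, because the multisets are the same in all completions and Lemma 3(ii) provides one. Every allowed successor satisfies

$$F_{\tau'}(p,e)\le\min\big\{F_\tau(p,E),\ F_\tau(p,0)+z+y\,\mathbb 1\{e=E\}\big\}\qquad(e\in[0..E]),$$

and Sort attains equality. This gives (S2) and (S3).

Write $\tau^{ik}$ for $\tau$ with coordinates $i$ and $k$ exchanged. A function $G(s,\tau)$ of sums and labels is *arrangement increasing* (AI) if it is invariant under simultaneous permutations of $s$ and $\tau$, and

$$s_i\ge s_k\ \text{ and }\ \tau_i\le\tau_k\quad\Longrightarrow\quad G(s,\tau)\ge G(s,\tau^{ik}).$$

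The facts below are classical. Part (i) is the Bahadur–Goodman argument, part (ii) is a case of the composition theorem of Hollander et al. (1977), and part (iii) is the counting criterion for Bruhat order (Björner & Brenti, 2005). We include proofs for completeness.

**Lemma 4.**

*(i) The function $(s,\tau)\mapsto U(s,\{i:\tau_i=0\})$ is AI on labelings with $m$ zeros and $n-m$ infinities.*

*(ii) If $G$ is AI and $Y$ has i.i.d. coordinates with density $f$, then $\mathbb E\,G(s+Y,\tau)$ is AI, provided the expectations are finite.*

*(iii) Order the arms by nonincreasing $s_i$. If $G$ is AI, $\tau$ and $\tau'$ have the same multiset, and $F_\tau\le F_{\tau'}$, then $G(s,\tau)\le G(s,\tau')$.*

*Proof.* Invariance is clear in (i) and (ii), so we check the inequalities.

(i) Let $i\in J$, $k\notin J$ and $s_i\ge s_k$, and let $J'$ be $J$ with $i$ replaced by $k$. In $U(s,J)-U(s,J')$, pair each $\pi$ with $\pi\circ(i\,k)$. A pair contributes $u(\pi(J))-u(\pi(J'))$ times the difference of its two exponential weights. These weights have ratio $\exp((\theta_{\pi(i)}-\theta_{\pi(k)})(s_i-s_k))$. By monotonicity of $u$, the product is nonnegative.

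(ii) Let $\phi(y):=\prod_l f(y_l-s_l)$, and suppose $s_i\ge s_k$ and $\tau_i\le\tau_k$. By invariance of $G$, the difference to be bounded is

$$\int_{y_i>y_k}\big[G(y,\tau)-G(y,\tau^{ik})\big]\big[\phi(y)-\phi(y^{ik})\big]\,dy,$$

with a sum in the discrete case. The first bracket is nonnegative. The numbers $y_i-s_i$ and $y_k-s_k$ lie between $y_k-s_i$ and $y_i-s_k$, and both pairs have the same sum. Log-concavity makes the second bracket nonnegative too.

(iii) Suppose $\tau\ne\tau'$, and let $i$ be the first position where they differ. Then $v:=\tau'_i<\tau_i$. Let $k>i$ be the first position with $v\le\tau_k<\tau_i$. It exists because the multisets agree.

Exchanging $\tau_i$ and $\tau_k$ does not decrease $G$. It raises $F_\tau(p,e)$ by one exactly when $i\le p<k$ and $\tau_k\le e<\tau_i$. For such $(p,e)$, consider the first $p$ positions. There, $\tau'$ has at least as many labels below $v$ as $\tau$. It has strictly more labels in $[v,e]$, since $\tau$ has none in positions $i,\dots,p$. So $F_\tau\le F_{\tau'}$ still holds after the exchange. Repeating this finitely many times turns $\tau$ into $\tau'$. ∎

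Part (i) shows that the $m$ largest sums are the best choice when the whole table is visible. This gives the entry for Uniform in Table 1, where Uniform recommends from its last complete round.

A completion rule is *causal* if each $\sigma_j$ is a function of the first $j-1$ columns of the table, including entries that were never pulled. Its *value* is $\mathbb E_{\mathbb Q}[U(S_{\cdot,T},\text{output})\mid\omega]$.

The *sorted completion* applies Sort at every level, with $P_j$ ordered by decreasing $S_{i,j-1}$. It is causal. Let $\Phi(\omega)$ be its value.

**Lemma 5.** *No causal completion of $\omega$ has value greater than $\Phi(\omega)$.*

*Proof.* Given $\omega$, the unobserved entries are i.i.d. with density $f$ under $\mathbb Q$. We use backward induction. Below, $s$ denotes the sums $S_{i,j-1}$ for $i\in P_j$, and labelings range over all arrangements of the multisets fixed by (S1). Define

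$$G_{T+1}(s,\tau):=U(s,\{i:\tau_i=0\}),$$

$$V_j(s,\tau):=\max_{\tau'}G_j(s,\tau'),\qquad G_j(s,\tau):=\mathbb E\,V_{j+1}(s+Y,\tau)\quad(j\le T).$$

The maximum defining $V_j$, for $j\le T+1$, is over the allowed level-$j$ successors of $\tau$. The arguments of $V_{j+1}$ are extended from $P_j$ to $P_{j+1}$ using the known sums and labels of the arms with $N_i=j$. All expectations are finite, since $|U|$ is bounded by a finite sum of integrable exponentials.

The value of any causal completion is at most $V_1(\mathbf 0,\mathbf 1)$. A rule that picks a maximizer at every level attains this bound.

The function $G_{T+1}$ is AI by Lemma 4(i). Suppose $G_j$ is AI. By (S2) and Lemma 4(iii),

$$V_j(s,\tau)=G_j(s,\mathrm{Sort}(\tau))$$

for every ordering by nonincreasing $s$. The allowed successors are defined symmetrically in the arms of $P_j$, so $V_j$ is permutation invariant.

If $s_i\ge s_k$ and $\tau_i\le\tau_k$, choose such an ordering with $i$ before $k$. Then $F_{\tau^{ik}}\le F_\tau$, and (S3) with Lemma 4(iii) gives $V_j(s,\tau^{ik})\le V_j(s,\tau)$. Thus $V_j$ is AI.

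Fixing some coordinates preserves the AI property in the others, so $G_{j-1}$ is AI by Lemma 4(ii). Hence Sort is a maximizer at every level. ∎

### Step 3: adaptivity does not help

Suppose that in state $\omega$, $\mathcal B$ pulls arm $i$ for the $j$-th time, leading to state $\omega'$. The arm and its new label are determined by $\omega$. Only $X_{i,j}$ is random.

View the sorted completion of $\omega'$ as a function of the whole table. It is also a completion of $\omega$. At each level $l$, it uses only the assigned labels and the sums in columns before $l$. In particular, it does not use $X_{i,j}$ before level $j+1$. It is therefore a causal completion of $\omega$, and Lemma 5 gives

$$\mathbb E_{\mathbb Q}[\Phi(\omega')\mid\omega]\le\Phi(\omega).$$

So $\Phi$ is a supermartingale along the run of $\mathcal B$, which has at most $T$ steps.

In the final state, Lemma 3(ii) provides a fixed completion whose output is the set $J_{\mathcal B}$ chosen by $\mathcal B$. A fixed completion is causal. Using Lemma 5 once more,

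$$\mathbb E_{\mathbb Q}U(S_{\cdot,T},J_{\mathcal B})\le\mathbb E_{\mathbb Q}\Phi(\omega_{\rm final})\le\Phi(\varnothing),$$

where $\varnothing$ is the empty state.

It remains to identify the sorted completion of $\varnothing$ with AT-HP. For $j\le L$, let $\sigma_j(i)$ be the epoch in which AT-HP promotes arm $i$ to rung $j$, or $\infty$ if this has not happened by epoch $E$. Once an arm is on rung $j-1$, it is promoted in the first epoch whose capacity is not exhausted by arms ranked ahead of it. This is exactly parking in decreasing order of $S_{i,j-1}$. For $j>L$, Sort is the final round of epoch $E$, continued until $w=0$.

The sorted completion therefore outputs $J_E$. Since AT-HP relabels the arms at random, $\Phi(\varnothing)=\mathbb E_\mu u(J_E)$. Taking the supremum over $\mathcal B$ proves (2). ∎
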